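\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\CPI}{C_{\mathsf{PI}}}
\newcommand{\CLO}{C_{\mathsf{LOI}}}
\newcommand{\Ren}{\mathcal R_2}
\newcommand{\Dir}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\dist}{dist}

\title{Sampling with a Known Barycenter under Lata\l{}a--Oleszkiewicz Inequalities: The Cost of Non-Convexity}
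\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Lata\l{}a--Oleszkiewicz inequality of order $\alpha\in[1,2)$, the general guarantees for sampling $\pi\propto\exp(-V)$ on $\R^d$ from a cold start contain a factor $d^{2/\alpha-1}$. We show that if the barycenter of $\pi$ is known, as it is when $V$ is even, then the dimension in this factor can be replaced by a measure of the non-convexity of $V$. Suppose that $V$ is $C^2$, has an $L$-Lipschitz gradient, and is the sum of a convex function and a function with gradient bounded by $G$. Then $L\CLO\,(1+G^2\CPI)^{2/\alpha-1}$ gradient queries, up to subpolynomial factors, suffice to sample in total variation. Here $\CLO$ and $\CPI$ are the Lata\l{}a--Oleszkiewicz and Poincar\'e constants. The exponent is optimal: for constant $L$ and $\CLO$ and large $G$ with $G^2\le d/2$, every algorithm needs order $G^{4/\alpha-2}/\log G$ queries on some even potential. The upper bound comes from a Markov chain that is pulled toward the barycenter by a random vector which, at equilibrium, is nearly independent Gaussian noise.
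\end{abstract}

\section{Introduction}

When the potential $V$ is not convex, guarantees for sampling from $\pi\propto\exp(-V)$ on $\R^d$ usually rest on a functional inequality. Vempala and Wibisono~\cite{VW19} treated the log-Sobolev inequality. Chewi, Erdogdu, Li, Shen, and Zhang~\cite{CELSZ21} treated the Lata\l{}a--Oleszkiewicz inequalities (LOI), whose order $\alpha$ runs from the Poincar\'e inequality at $\alpha=1$ to the log-Sobolev inequality at $\alpha=2$. They showed that the Langevin diffusion mixes in time roughly $\CLO\,\mathcal R^{2/\alpha-1}$, where $\mathcal R$ is the initial R\'enyi divergence. For the usual Gaussian start, $\mathcal R$ is of order $d$. Below the log-Sobolev endpoint, the bounds therefore contain a burn-in factor $d^{2/\alpha-1}$ in addition to the cost of discretization.

\paragraph{The burn-in is the remaining power of the dimension.}
In~\cite{CELSZ21}, Langevin Monte Carlo (LMC) takes $\widetilde O(d^{4/\alpha-1})$ steps for smooth potentials. The proximal sampler~\cite{LST21,CCSW22} separated the two costs. The discretization cost then fell from $d$ to $d^{1/2}$~\cite{FYC23,AC24}, and recently to $d^{o(1)}$~\cite{Ope26,GYH26}. The burn-in has not changed: under a Poincar\'e inequality, the bound of~\cite{GYH26} from a global minimizer is $d^{1+o(1)}$. Even for near-isotropic log-concave targets, Gaussian cooling costs a factor $d^{1/2}$ more than sampling from a warm start~\cite{KV26}.

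\paragraph{What does the burn-in pay for?}
Part of it pays for finding the target. Langevin Monte Carlo is slow from a bad initialization~\cite{MFH23}, and a stationary point of $V$ may be arbitrarily far from the mass of $\pi$~\cite{GYH26}. We set this cost aside by giving the algorithm the barycenter of $\pi$, or an approximation of it. This information is free for even potentials and for isotropic targets. It does not provide a warm start, because a Gaussian with the right mean can still be at divergence of order $d$ from $\pi$.

We show that what remains of the burn-in pays for non-convexity. One might hope to see this from perturbation theory. However, a $G$-Lipschitz perturbation of a convex potential is only known to preserve functional inequalities with a loss exponential in $G^2$, even in the strongly convex case~\cite{BP24}. We obtain a polynomial dependence on $G$, and we determine its exponent.

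\subsection{Contributions}

\paragraph{A burn-in governed by the convexity defect.}
Let $D$ be the amount by which $V$ can fall below its tangent planes, after allowing a small quadratic error. Theorem~\ref{thm:main} gives an algorithm whose burn-in factor is $(1+D)^{2/\alpha-1}$ when the barycenter is known. Its number of proximal steps depends only polylogarithmically on the dimension and the accuracy. For smooth $G$-Lipschitz perturbations of convex potentials, this yields $L\CLO\,(1+G^2\CPI)^{2/\alpha-1}$ gradient queries up to subpolynomial factors (Corollary~\ref{cor:grad}).

\paragraph{A matching lower bound.}
Theorem~\ref{thm:lower} shows that no algorithm has a better exponent in $G$, already for even potentials with bounded $L$ and $\CLO$. In this regime, for large $G$ with $G^2\le d/2$, the query complexity at constant accuracy is $G^{4/\alpha-2}\,d^{\pm o(1)}$. The choice $G^2=d/2$ shows that the factor $d^{2/\alpha-1}$ of~\cite{CELSZ21} is necessary, up to a logarithm, if the non-convexity is unrestricted. This remains so when the barycenter is known.

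\subsection{Notation and organization}

We write $\bar x$ for the barycenter of $\pi$ and $\gamma$ for the standard Gaussian measure. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides polylogarithmic factors. We use the Wasserstein distances $W_2$ and $W_\infty$, and the R\'enyi divergence $\Ren(\mu\,\|\,\pi)=\log\int(\mathrm d\mu/\mathrm d\pi)^2\dd\pi$. Throughout, $V$ is $C^1$, and the algorithm is given the constants that appear in the assumptions.

Section~\ref{sec:background} gives the assumptions and the results that we import. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:examples} gives examples. The algorithm is described in Section~\ref{sec:overview}, and the proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists open questions. Two elementary lemmas are proved in the Appendix.

\section{Functional inequalities and the proximal sampler}\label{sec:background}

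\subsection{Poincar\'e and Lata\l{}a--Oleszkiewicz inequalities}

Write $\Dir(f)=\E_\pi\norm{\nabla f}^2$ and $\var_p(f)=\norm f_{L^2(\pi)}^2-\norm f_{L^p(\pi)}^2$. The Poincar\'e inequality and the LOI of order $\alpha$~\cite{LO00} ask that, for all smooth $f$,
\begin{align}
\var_\pi(f)&\le\CPI\,\Dir(f),\tag{$\mathsf{PI}$}\label{eq:pi}\\
\var_p(f)&\le\CLO\,(2-p)^{2-2/\alpha}\,\Dir(f)\qquad\text{for all }p\in(1,2).\tag{$\mathsf{LOI}$}\label{eq:loi}
\end{align}
The second implies the first with the same constant, so we take $\CPI\le\CLO$. Under~\eqref{eq:pi} we have $\E_\pi\norm{x-\bar x}^2\le d\,\CPI$. Moreover, $1$-Lipschitz functions satisfy $\pi\{f\ge\E_\pi f+s\}\le3e^{-s/\sqrt{\CPI}}$~\cite[Section~4.4]{BGL14}.

\subsection{The convexity defect}

We say that $V$ has convexity defect $D\ge0$ with tolerance $\ell\ge0$ if
\begin{equation}\tag{$\mathsf{CD}$}\label{eq:cd}
V(y)\ge V(x)+\langle\nabla V(x),y-x\rangle-D-\frac\ell2\,\norm{y-x}^2\qquad\text{for all }x,y\in\R^d.
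\end{equation}
Convex potentials have $D=\ell=0$. Our main case is
\begin{equation}\tag{$G\textsf{-pert}$}\label{eq:pert}
V=V_0+\phi,\qquad V_0\text{ convex},\qquad\norm{\nabla\phi}\le G.
\end{equation}
The algorithm does not need to know this decomposition. Since $2Gr\le2G^2/\ell+\ell r^2/2$, condition~\eqref{eq:pert} implies~\eqref{eq:cd} with $D=2G^2/\ell$ for every $\ell>0$.

\subsection{The proximal sampler}

A \emph{restricted Gaussian oracle} (RGO) with step size $t$ receives $y\in\R^d$ and returns a sample from
\[
\pi_y^t(x)\propto\exp\Bigl(-V(x)-\frac{\norm{x-y}^2}{2t}\Bigr).
\]
One step of the proximal sampler~\cite{LST21} from $x$ draws $\xi\sim\mathcal N(0,tI)$ and calls the RGO at $x+\xi$. The resulting kernel $P_t$ is reversible with respect to $\pi$. We use two known results.

\begin{theorem}[{\cite[Theorems 4 and 5]{CCSW22}}]\label{thm:ccsw}
Under~\eqref{eq:pi}, $P_t$ contracts mean-zero functions in $L^2(\pi)$ by the factor $(1+t/\CPI)^{-1}$. Suppose that~\eqref{eq:loi} holds with $\alpha\in[1,2)$, that $t\le\CLO$, and that $\Ren(\mu\,\|\,\pi)\le\mathcal R$ with $\mathcal R\ge2$. Then $\Ren(\mu P_t^k\,\|\,\pi)\le\varepsilon$ after
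\[
k=O\Bigl(\frac{\CLO}{t}\,\Bigl(\mathcal R^{2/\alpha-1}\log\mathcal R+\log\frac1\varepsilon\Bigr)\Bigr)\quad\text{steps}.
\]
\end{theorem}

\begin{theorem}[{special case of \cite[Section 2.3]{GYH26}, building on \cite{Ope26}}]\label{thm:guo}
Let $d\ge2$, and let $U\in C^2(\R^d)$ satisfy $LI\preceq\nabla^2U\preceq3LI$. Suppose that a point with $\norm{\nabla U}^2\le L$ is given. For all $\nu>0$ and $\delta\in(0,1/4)$, the density proportional to $e^{-U}$ can be sampled within total variation $\delta$ using $C_\nu(d+1/\delta)^\nu$ queries to $\nabla U$. The constant $C_\nu$ depends only on $\nu$.
\end{theorem}

\section{Main results}\label{sec:results}

\subsection{Upper bounds}

The first theorem counts RGO calls and needs no quantitative smoothness.

\begin{theorem}\label{thm:main}
There is a universal constant $c_0>0$ such that the following holds. Assume~\eqref{eq:loi} with $\alpha\in[1,2)$, \eqref{eq:pi}, and~\eqref{eq:cd} with $\ell\le c_0/(\CPI\log^9(2d))$. Suppose that a point $x_0$ with $\norm{x_0-\bar x}\le\beta$ is given, and set
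\[
\Delta=1+D+\frac{\beta^2}{\CPI}.
\]
For all $\tau\in(0,\CPI]$ and $\varepsilon\in(0,1/2)$, the algorithm of Section~\ref{sec:algorithm} samples from $\pi$ within total variation $\varepsilon$ using
\[
\widetilde O\Bigl(\frac{\CLO}{\tau}\,\Delta^{2/\alpha-1}\Bigr)
\]
calls to the RGO with step size $\tau$. The hidden factor is polylogarithmic in $d$, $\Delta$, $\CLO/\tau$, and $1/\varepsilon$.
\end{theorem}

This is the cost of the proximal sampler from a start with R\'enyi divergence $\widetilde O(\Delta)$. Implementing the RGO by Theorem~\ref{thm:guo} gives a bound on gradient queries.

\begin{corollary}\label{cor:grad}
Let $d\ge2$, and let $V\in C^2$ have an $L$-Lipschitz gradient. Assume~\eqref{eq:loi} with $\alpha\in[1,2)$, \eqref{eq:pi}, and~\eqref{eq:pert}. Suppose that a point within distance $\beta$ of $\bar x$ is given. Set $\kappa=L\CLO$ and $\Delta_G=1+G^2\CPI+\beta^2/\CPI$. For all $\nu>0$ and $\varepsilon\in(0,1/2)$, one can sample from $\pi$ within total variation $\varepsilon$ using at most
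\[
C_\nu\,\kappa\,\Delta_G^{2/\alpha-1}\,\Bigl(\frac{d\kappa\Delta_G}{\varepsilon}\Bigr)^\nu
\]
queries to $\nabla V$, where $C_\nu$ depends only on $\nu$.
\end{corollary}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
There is a universal constant $K$ such that the following holds for all $\alpha\in[1,2)$ and $K\le G^2\le d/2$. Consider the smooth even potentials $V=\norm\cdot^2/2+\phi$ on $\R^d$ with $\norm{\nabla\phi}\le G$ and $\norm{\nabla^2V}_{\rm op}\le K$ that satisfy~\eqref{eq:loi} with $\CLO\le K$. Suppose that a randomized algorithm makes at most $Q$ queries to $(V,\nabla V)$ and has total variation error at most $1/2$ on each of them. Then
\[
Q+1\ge\frac{G^{4/\alpha-2}}{K\log G}.
\]
\end{theorem}

These potentials have barycenter zero, so Corollary~\ref{cor:grad} applies to them with $\beta=0$. Table~\ref{tab:comparison} compares the bounds.

\begin{table}[ht]
\centering
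\begin{tabular}{cccc}
\hline
Source & Order & Metric & Queries\\
\hline
\rule{0pt}{2.5ex}\cite{CELSZ21} & $\alpha\in[1,2]$ & R\'enyi & $d^{4/\alpha-1}$\\
\cite{CCSW22} & $\alpha\in[1,2]$ & R\'enyi & $d^{2/\alpha}$\\
\cite{FYC23,AC24} & $\alpha=1$ & $\chi^2$ & $d^{3/2}$\\
\cite{GYH26} & $\alpha=1$ & TV & $d^{1+o(1)}$\\
\textbf{Corollary~\ref{cor:grad}} & $\alpha\in[1,2)$ & TV & $(1+G^2)^{2/\alpha-1}\,d^{o(1)}$\\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & $\alpha\in[1,2)$ & TV & $(G^2)^{2/\alpha-1}$\\
\hline
\end{tabular}
\caption{Bounds for constant $L$, $\CLO$, and accuracy, with $G^2\le d/2$ and logarithms omitted. The first four rows assume an initial R\'enyi divergence $\widetilde O(d)$, and they need neither~\eqref{eq:pert} nor the barycenter. The last two rows assume both.}\label{tab:comparison}
\end{table}

\section{Examples}\label{sec:examples}

\begin{example}[a non-convex product in an unknown basis]
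Let $V(x)=\sum_{i\le d}(1+y_i^2)^{\alpha/2}+2\sum_{i\le k}\cos y_i$, where $y$ is an unknown rotation of $x$, $1\le k\le d$, and $\alpha\in[1,2)$. The potential is even, with $L=O(1)$ and $G^2=4k$. By~\cite{LO00}, bounded perturbation in each coordinate, and tensorization, $\CLO=O(1)$. No log-Sobolev inequality holds, and the density ratio to the convex part varies by a factor $e^{4k}$. At constant accuracy, Corollary~\ref{cor:grad} uses $k^{2/\alpha-1}d^{o(1)}$ queries.
\end{example}

\begin{example}[mixtures of translates]
Let $\pi=\pi_0*\rho$, where $\pi_0\propto e^{-V_0}$ is log-concave, $\nabla V_0$ is $L$-Lipschitz, and $\rho$ is supported in the centered ball of radius $a$. Then $\nabla V(x)$ is an average of $\nabla V_0(x-z)$ over $\norm z\le a$, so~\eqref{eq:pert} holds with $G=La$. Given the barycenter, the burn-in factor under~\eqref{eq:pi} is $\widetilde O(1+L^2a^2\CPI)$.
\end{example}

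\begin{example}[the convex endpoint]
An isotropic log-concave target has $G=\beta=0$ and $\CPI\lesssim\log(2d)$~\cite{Kla23}. For $C^2$ potentials with $L=O(1)$, we obtain $(d/\varepsilon)^{o(1)}$ queries in total variation. The corresponding bound for LMC in~\cite{CELSZ21} is $\widetilde O(d^2/\varepsilon^2)$.
\end{example}

\section{Technical overview}\label{sec:overview}

\subsection{Correcting a displacement that does not decay}

Run two proximal samplers with the same Gaussian inputs, and couple their RGO calls. Up to an error of order $D$, their displacement $u$ satisfies a dichotomy: it either shrinks or stays nearly constant as a vector. At equilibrium the second alternative is excluded, because by~\eqref{eq:pi} both conditional means approach $\bar x$. Far from equilibrium it does occur, for instance in a linear tail of $V$.

A constant displacement shows up in the expected position after $n$ steps. At equilibrium that expectation is essentially $\bar x$. We would therefore like to subtract a small multiple of its difference from $\bar x$. This removes a constant displacement and does nothing at equilibrium. The difficulty is that a Monte Carlo estimate of the expectation has non-Gaussian noise in all $d$ coordinates, and this noise would disturb the equilibrium.

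\subsection{Making the noise Gaussian}

We arrange for the noise to be nearly Gaussian, and then use the estimate as the Gaussian input of a proximal step. Spending the noise of a subroutine in this way is an idea from~\cite{Ope26,GYH26}. Here it rests on two observations.

First, let a stationary run go from $X_0$ to $X_n$, and let $\Xi$ be the sum of its Gaussian inputs. Reversibility shows that $X_0+\Xi-X_n$ is exactly Gaussian, as in Burke's theorem for queues~\cite{Bur56}. The run nearly forgets $X_0$. Hence $\Xi-X_n$ \emph{cancels} an independent sample from $\pi$, in the sense that their sum is nearly Gaussian.

Second, there are weights $(a_i)$ and $(b_i)$ whose sums differ but whose power sums of orders $2,\dots,n$ agree. For centered samples $Z_i$, the combinations $\sum a_iZ_i$ and $\sum b_iZ_i$ then have the same cumulants up to order $n$. The relation between power sums and identically distributed linear forms goes back to Marcinkiewicz~\cite{Mar39}. We add samples with weights $a_i$ and cancelling vectors with weights $b_i$. The result is nearly Gaussian, but it still responds to a displacement.

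\subsection{The algorithm}\label{sec:algorithm}

Translate and rescale so that $x_0=0$ and $\CPI=1/8$. Then $\tau\le1/8$. We may assume $D\ge1$. With $K_0$ a large universal integer, set
\[
j=\lceil\log(2d)\rceil,\qquad n=K_0j^3,\qquad\eta=\frac1{2n},\qquad v=\frac72\,n^2,\qquad\lambda=\frac1{8n^2}.
\]
By choosing $c_0$ after $K_0$, we can make $\ell n^3$ smaller than any prescribed universal constant. Lemma~\ref{lem:weights} provides $a,b\in[-1,1]^n$ with
\begin{equation}\label{eq:weights}
\sum_ia_i=\frac1{4n},\qquad\sum_ib_i=0,\qquad\sum_ia_i^2=\sum_ib_i^2=\frac n2.
\end{equation}
A \emph{run} consists of $n$ steps of the proximal sampler with step size $1$. One \emph{round} from the point $x$ proceeds as follows.
\begin{enumerate}
\item Make $2n+1$ independent runs from $x$. Call their endpoints $X^0,\dots,X^n$ and $\widetilde X^1,\dots,\widetilde X^n$. Let $\Xi^i$ be the sum of the Gaussian inputs of the run ending at $\widetilde X^i$.
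\item Draw $\zeta\sim\gamma$ and return a sample from $\pi^1_y$, where
\begin{equation}\label{eq:round}
y=X^0-\eta\,\Bigl(\sum_{i=1}^na_iX^i+\sum_{i=1}^nb_i\,(\Xi^i-\widetilde X^i)+\sqrt v\,\zeta\Bigr).
\end{equation}
\end{enumerate}
Let $\K$ be the kernel of a round. \emph{Stage one} performs $n^3$ rounds from the origin. In these rounds, each draw from $\pi_y^1$ is replaced by $M=\widetilde O(1/\tau)$ steps of the chain
\begin{equation}\label{eq:inner}
z_0=0,\qquad z_{k+1}\sim\pi^\tau_{(1-\tau)z_k+\tau y+\sqrt{\tau(1-\tau)}\,\xi_k},\qquad\xi_k\sim\gamma.
\end{equation}
This chain need not mix. It only has to come within distance $O(\sqrt D)$ of an exact sample. \emph{Stage two} applies $P_\tau$ for $\widetilde O(\CLO\Delta^{2/\alpha-1}/\tau)$ steps.

\subsection{The hard potentials}

The lower bound uses a randomly rotated chain, as in non-convex optimization~\cite{CDHS20}. See~\cite{CGLL23,ZS26} for other lower bounds in non-log-concave sampling. Each link is the \emph{norm} of the projection on a hidden subspace. This keeps the potential even, so its barycenter reveals nothing. We verify~\eqref{eq:loi} by applying a one-dimensional Lyapunov bound to the first link that is out of place.

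\section{Proofs and further technical details}\label{sec:proofs}

The normalization of Section~\ref{sec:algorithm} is in force until Section~\ref{sec:lowerproof}.

\subsection{Couplings of the proximal sampler}

\begin{lemma}\label{lem:rgo}
Let $t\le1$ and $u=y-y'$. There is a coupling $(Z,Z')$ of $\pi_y^t$ and $\pi_{y'}^t$ such that $w=Z-Z'$ satisfies
\begin{align}
\norm w^2&\le\frac{\norm u^2+4Dt}{1-2\ell t}\quad\text{almost surely},\label{eq:as}\\
(1-\ell t)\,\E\norm w^2&\le\langle u,\E w\rangle+2Dt.\label{eq:firm}
\end{align}
Moreover, if $Z\sim\pi_y^1$, $f$ is $1$-Lipschitz, and $s\ge0$, then
\begin{equation}\label{eq:mgf}
\log\E e^{s\,(f(Z)-\E f(Z))}\le2D+2s^2.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $V$ is smooth. Run stationary Langevin diffusions for the two measures with the same Brownian motion. By~\eqref{eq:cd},
\[
\langle\nabla V(x)-\nabla V(x'),x-x'\rangle\ge-2D-\ell\,\norm{x-x'}^2.
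\]
So the diffusions do not explode, and their difference obeys
\[
\frac t2\,\partial_s\norm{w_s}^2\le2Dt-(1-\ell t)\norm{w_s}^2+\langle u,w_s\rangle\le\frac12\,\bigl(\norm u^2+4Dt-(1-2\ell t)\norm{w_s}^2\bigr).
\]
Take the joint law at a uniform time in $[0,S]$, and let $S\to\infty$ along a weakly convergent subsequence. The marginals are fixed, so second moments converge. The first inequality gives~\eqref{eq:firm}. The second, with Gr\"onwall's lemma, gives~\eqref{eq:as}. For $V\in C^1$, mollify and pass to the limit. Mollification preserves~\eqref{eq:cd}, which gives uniform Gaussian bounds on the densities.

For~\eqref{eq:mgf} we use Maurey's argument~\cite{Mau91}. Let $U=V+\norm{\cdot-y}^2/2$. Applying~\eqref{eq:cd} at the midpoint of $x$ and $x'$ gives
\[
U(x)+U(x')-2U\Bigl(\frac{x+x'}2\Bigr)\ge\frac{\norm{x-x'}^2}8-2D\ge s\,(f(x)-f(x'))-2s^2-2D.
\]
The Pr\'ekopa--Leindler inequality yields $\E e^{sf}\,\E e^{-sf}\le e^{2D+2s^2}$. Jensen's inequality finishes the proof.
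\end{proof}

Conditions~\eqref{eq:as} and~\eqref{eq:firm} are closed, so the couplings can be chosen measurably in $(y,y')$. We take $w=0$ when $y=y'$. Two runs are \emph{coupled} if they share their Gaussian inputs and use these couplings. Given the past of both, each continues as an ordinary run.

\begin{lemma}\label{lem:sync}
Let $u_k$ be the difference of two coupled runs after $k\le n$ steps. For fixed starting points,
\begin{equation}\label{eq:dichotomy}
\E\norm{u_k}^2+\frac1k\,\E\norm{u_k-u_0}^2\le\norm{u_0}^2+O\bigl(k\,(D+\ell\norm{u_0}^2)\bigr).
\end{equation}
If the starting points are independent samples from $\pi$, then $\E\norm{u_n}^2\lesssim nD$.
\end{lemma}

\begin{proof}
By~\eqref{eq:as} and $\ell n\le1$, we have $\norm{u_i}^2\lesssim\norm{u_0}^2+iD$ almost surely. Therefore~\eqref{eq:firm} gives
\[
\E\norm{u_i}^2+\E\norm{u_i-u_{i-1}}^2\le\E\norm{u_{i-1}}^2+O(D+\ell\norm{u_0}^2).
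\]
Summing over $i\le k$ and using the Cauchy--Schwarz inequality proves~\eqref{eq:dichotomy}.

Now let both runs be stationary, and let $\mathcal F_k$ be their joint past. Theorem~\ref{thm:ccsw}, applied to the coordinate functions, shows that
\[
\bigl\lVert\E[u_{k+j}\mid\mathcal F_k]\bigr\rVert_{L^2}\le2\cdot9^{-j}\sqrt{d/8}\le1.
\]
By Jensen's inequality, $\E\norm{u_{k+j}-u_k}^2\ge\frac12\E\norm{u_k}^2-1$. Insert this in~\eqref{eq:dichotomy} for the $j$ steps after time $k$. Since $\ell j^2$ is small,
\[
\E\norm{u_{k+j}}^2\le\Bigl(1-\frac1{4j}\Bigr)\,\E\norm{u_k}^2+O(jD).
\]
Iterating $n/j=K_0j^2$ times from $\E\norm{u_0}^2\le d$ proves the claim.
\end{proof}

\subsection{Two Gaussian comparisons}

\begin{lemma}\label{lem:burke}
If a run $(X_k)$ starts from $X_0\sim\pi$ and has Gaussian inputs $\xi_1,\dots,\xi_n$, then $X_0+\sum_k\xi_k-X_n\sim\mathcal N(0,nI)$.
\end{lemma}

\begin{proof}
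Set $\xi_k'=X_{k-1}+\xi_k-X_k$. The point $X_k$ is drawn from the conditional law of $X_{k-1}$ given $X_{k-1}+\xi_k$. Hence $(X_k,\xi_k')\sim\pi\otimes\gamma$. If $X_{k-1}$ is independent of $(\xi_1',\dots,\xi_{k-1}')$, then so is the pair $(X_k,\xi_k')$. By induction, the $\xi_k'$ are independent standard Gaussians. Their sum is the vector in the statement.
\end{proof}

The next proof uses iterated Stein kernels. Their construction from a Poincar\'e inequality is in the spirit of Fathi~\cite{Fat21}.

\begin{lemma}\label{lem:match}
Let $Z_1,\dots,Z_n\sim\pi$ and $\zeta\sim\gamma$ be independent. Then
\[
W_2\Bigl(\law\bigl(\textstyle\sum_ia_iZ_i+\sqrt v\,\zeta\bigr),\ \law\bigl(\sum_ib_iZ_i+\sqrt v\,\zeta\bigr)\Bigr)\le1+\dfrac\beta{4n}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:weights}, centering the $Z_i$ costs at most $\beta/(4n)$. So we assume that they are centered. Let $a(t)$, $0\le t\le1/(4n)$, be the path from $b$ to $a$ in Lemma~\ref{lem:weights}. Set $U_t=\sum_ia_i(t)Z_i$ and $S_t=U_t+\sqrt v\,\zeta$. The law of $S_t$ solves the continuity equation with velocity $\E[\sum_i\dot a_iZ_i\mid S_t]$. By~\cite[Theorem~8.3.1]{AGS08}, the distance is at most the time integral of the $L^2$ norm of this velocity. We bound that norm by duality.

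Let $g\in L^2(\pi)$. By~\eqref{eq:pi}, the functional $\nabla\varphi\mapsto\cov_\pi(g,\varphi)$ has norm at most $\norm g_{L^2(\pi)}/\sqrt8$. It is therefore represented by a vector field with at most this norm. Apply this entrywise and repeatedly, starting from $\Gamma_0(z)=z$. We obtain tensor fields $\Gamma_k$ with $\E_\pi\norm{\Gamma_k}_{\rm HS}^2\le8^{-k}d$ and
\begin{equation}\label{eq:stein}
\E_\pi\langle\Gamma_k,\varphi\rangle=\langle\E_\pi\Gamma_k,\E_\pi\varphi\rangle+\E_\pi\langle\Gamma_{k+1},\nabla\varphi\rangle
\end{equation}
for smooth tensor fields $\varphi$ with bounded derivatives.

Let $f:\R^d\to\R^d$ be bounded, and put $F(x)=\E f(x+\sqrt v\,\zeta)$. Applying~\eqref{eq:stein} $n$ times in the variable $Z_i$ gives
\[
\E\langle Z_i,f(S_t)\rangle=\sum_{k=1}^{n-1}a_i(t)^k\,\langle\E_\pi\Gamma_k,\E\nabla^kF(U_t)\rangle+a_i(t)^n\,\E\langle\Gamma_n(Z_i),\nabla^nF(U_t)\rangle.
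\]
The inner products in the sum do not depend on $i$. Also, $\sum_i\dot a_ia_i^k=0$ for $1\le k<n$, because the power sums of orders $2,\dots,n$ are constant along the path. So only the last term survives when we multiply by $\dot a_i$ and sum over $i$.

Bessel's inequality for Hermite polynomials gives $v^n\norm{\nabla^nF(x)}_{\rm HS}^2\le n!\,\E\norm{f(x+\sqrt v\,\zeta)}^2$. Using $n!\le v^n$, $|a_i|\le1$, and $|\dot a_i|\le8$, we find
\[
\Bigl|\E\bigl\langle\textstyle\sum_i\dot a_iZ_i,f(S_t)\bigr\rangle\Bigr|\le8n\cdot8^{-n/2}\sqrt d\;\norm{f(S_t)}_{L^2}.
\]
The distance is thus at most $2\cdot8^{-n/2}\sqrt d\le1$.
\end{proof}

\subsection{Contraction and approximate invariance}

\begin{proposition}\label{prop:round}
For all $\mu,\mu'$ with finite second moments,
\begin{align}
W_2(\mu\K,\mu'\K)&\le(1-\lambda/8)\,W_2(\mu,\mu')+O(\sqrt{nD}),\label{eq:contract}\\
W_2(\pi\K,\pi)&\lesssim\sqrt{nD}+\lambda\beta.\label{eq:invariant}
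\end{align}
Consequently, $W_2(\delta_0\K^{n^3},\pi)\lesssim\beta+n^{5/2}\sqrt D$.
\end{proposition}

\begin{proof}
\textbf{Contraction.} Start two rounds at points with difference $u$. Couple corresponding runs, independently for different runs, and use the same $\zeta$. The $2n+1$ endpoint differences are independent and identically distributed. Let $\bar u$ be their mean and $\sigma^2$ the trace of their covariance. Then~\eqref{eq:dichotomy} reads
\[
\norm{\bar u}^2+\Bigl(1+\frac1n\Bigr)\sigma^2+\frac1n\,\norm{\bar u-u}^2\le\norm u^2+O\bigl(n\,(D+\ell\norm u^2)\bigr).
\]
The terms $\Xi^i$ and $\zeta$ cancel in the difference $y-y'$ of the two points~\eqref{eq:round}. By~\eqref{eq:weights},
\begin{align*}
\E\norm{y-y'}^2&=(1-\lambda)^2\,\norm{\bar u}^2+\Bigl(1+\frac1{4n}\Bigr)\sigma^2\\
&\le\norm u^2-\lambda\norm{\bar u}^2-\frac1n\,\norm{\bar u-u}^2+O\bigl(n\,(D+\ell\norm u^2)\bigr)\\
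&\le(1-\lambda/2)\,\norm u^2+O\bigl(n\,(D+\ell\norm u^2)\bigr).
\end{align*}
Couple the last RGO call by~\eqref{eq:as}. Since $\ell n^3$ is small, the outputs have mean squared distance at most $(1-\lambda/4)\norm u^2+O(nD)$. Integrating over an optimal coupling proves~\eqref{eq:contract}.

\textbf{Approximate invariance.} Let the input have law $\pi$, and draw $2n+1$ further independent samples from $\pi$. Couple each run of the round with a run from one of these samples. Make the couplings conditionally independent given all starting points. Let $Y^i$ be the endpoint coupled with $X^i$. For the run coupled with $\widetilde X^i$, let $Z_i$ be its start and $\widetilde Y^i$ its endpoint. By Lemma~\ref{lem:sync}, each coupled pair of endpoints is at $L^2$ distance $O(\sqrt{nD})$.

The conditional law of each run depends only on its own starting point. Hence $Y^0,\dots,Y^n,Z_1,\dots,Z_n$ are independent samples from $\pi$, and they are jointly independent of $(\Xi^i,\widetilde X^i)_{i\le n}$. We now modify~\eqref{eq:round} in three steps, measuring each change in $W_2$.
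\begin{enumerate}
\item Replace $X^i$ by $Y^i$ for $0\le i\le n$. This costs $O(\sqrt{nD})$, since $\eta n\le1$.
\item Replace $\sum_ia_iY^i+\sqrt v\,\zeta$ by $\sum_ib_iZ_i+\sqrt v\,\zeta$. Each is independent of the remaining terms, so Lemma~\ref{lem:match} bounds the cost by $\eta+\lambda\beta$.
\item Replace $\widetilde X^i$ by $\widetilde Y^i$. This costs $O(\sqrt{nD})$.
\end{enumerate}
We arrive at
\[
Y^0-\eta\,\Bigl(\sum_ib_i\,(Z_i+\Xi^i-\widetilde Y^i)+\sqrt v\,\zeta\Bigr).
\]
By Lemma~\ref{lem:burke}, the vectors $Z_i+\Xi^i-\widetilde Y^i$ have law $\mathcal N(0,nI)$. They are independent of each other and of $(Y^0,\zeta)$. Since $\eta^2(n^2/2+v)=1$, the displayed vector has law $\pi*\gamma$. The RGO maps this law to $\pi$, so~\eqref{eq:as} proves~\eqref{eq:invariant}.

The last assertion follows by iteration from $W_2(\delta_0,\pi)\le\beta+\sqrt d$.
\end{proof}

\subsection{From a Wasserstein bound to a warm start}

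We next allow errors in the RGO and strengthen $W_2$ to $W_\infty$.

\begin{proposition}\label{prop:winf}
Let $\mathsf Q$ be a kernel with $W_\infty(\mathsf Q(y,\cdot),\pi_y^1)\le3\sqrt D$ for all $y$. Let $\hat\mu$ be the law after $n^3$ rounds from the origin, with $\mathsf Q$ in place of the RGO. Then $\hat\mu$ is within total variation $\varepsilon$ of a law $\mu$ with
\[
W_\infty(\mu,\pi)\lesssim\beta+n^{10}\,\bigl(\sqrt D+\log(1/\varepsilon)\bigr).
\]
\end{proposition}

\begin{proof}
List the standard Gaussian draws and the oracle answers in order as $\omega_1,\dots,\omega_N$, where $N=O(n^5)$. Fix a $1$-Lipschitz function $f$. Let $g_k(\omega_1,\dots,\omega_k)$ be the expected value of $f$ at the output when all later calls use the exact RGO.

Change $\omega_k$ by a vector $u$. Couple the rest of the current run and the last call of the round by~\eqref{eq:as}, and leave the other runs unchanged. The output of the round moves by $O(\norm u+\sqrt{nD})$. Applying~\eqref{eq:contract} to the later rounds, we see that $g_k$ changes by at most $\Lambda(\norm u+\sqrt D)$, where $\Lambda=O(n^{5/2})$. With the earlier draws fixed, the function
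\[
\tilde g(\omega)=\inf_{\omega'}\,\{g_k(\omega')+\Lambda\norm{\omega-\omega'}\}
\]
is therefore $\Lambda$-Lipschitz and satisfies $g_k-\Lambda\sqrt D\le\tilde g\le g_k$.

Couple the actual draw $\omega_k$ with an exact draw $\omega$ at distance at most $3\sqrt D$. Then $g_k(\omega_k)\le\tilde g(\omega)+4\Lambda\sqrt D$ and $\E\tilde g(\omega)\le g_{k-1}$. The bound~\eqref{eq:mgf} also holds for $\gamma$. So, given the earlier draws,
\[
\log\E e^{s\,(g_k-g_{k-1})}\le4s\Lambda\sqrt D+2D+2s^2\Lambda^2\le4D+4s^2\Lambda^2.
\]
Sum over $k$, and apply Chernoff's bound with $s^2=D+\log(1/\varepsilon)$. Proposition~\ref{prop:round} controls $g_0-\E_\pi f$. We obtain
\[
\hat\mu\{f\ge\E_\pi f+W\}\le\varepsilon,\qquad W=O\bigl(\beta+n^{10}\sqrt{D+\log(1/\varepsilon)}\bigr).
\]

Let $S$ be a closed set with $\hat\mu(S)>\varepsilon$. The choice $f=-\dist(\cdot,S)$ shows that $\E_\pi\dist(\cdot,S)\le W$. By exponential concentration, the closed neighborhood $S^r$ of radius $r=W+\log(3/\varepsilon)$ has $\pi(S^r)\ge1-\varepsilon$. Thus $\hat\mu(S)\le\pi(S^r)+\varepsilon$ for every closed set $S$. Strassen's theorem gives $X\sim\hat\mu$ and $Y\sim\pi$ with $\norm{X-Y}\le r$ outside an event of probability at most $\varepsilon$. Replacing $X$ by $Y$ on that event defines $\mu$.
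\end{proof}

The following is a shifted coupling argument, as in~\cite{AC23}, adapted to the defect.

\begin{lemma}\label{lem:renyi}
For $k=\lceil1/\tau\rceil$, we have $\Ren(\mu P_\tau^k\,\|\,\pi)\lesssim W_\infty^2(\mu,\pi)+D\log(2k)$.
\end{lemma}

\begin{proof}
Let $(X_i)$ be the proximal sampler from $x$, with inputs $\xi_i\sim\mathcal N(0,\tau I)$. Drive a second process $(X_i')$ from $x'$ by the inputs $\xi_i+s_{i-1}$, where $s_i=(X_i-X_i')/(k-i)$. Couple the RGO calls by Lemma~\ref{lem:rgo}. At step $i$ the two query points differ by $(k-i)s_{i-1}$, so $X_k'=X_k$. For $i<k$, \eqref{eq:as} gives
\[
\norm{s_i}^2\le\frac{\norm{s_{i-1}}^2+4D\tau/(k-i)^2}{1-2\ell\tau},\qquad\text{hence}\qquad\norm{s_i}^2\lesssim\frac{\norm{x-x'}^2}{k^2}+\frac{D\tau}{k-i}.
\]
If instead $\xi_i\sim\mathcal N(-s_{i-1},\tau I)$, then $(X_i')$ is the proximal sampler from $x'$. The divergence $\Ren$ between the two laws of $\xi_i$ is $\norm{s_{i-1}}^2/\tau$, and the bounds above are deterministic. By composition and data processing,
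\[
\Ren(\delta_xP_\tau^k\,\|\,\delta_{x'}P_\tau^k)\lesssim\norm{x-x'}^2+D\log(2k).
\]
Joint convexity of the $\chi^2$ divergence completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:grad}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Completing the square shows that~\eqref{eq:inner} is the proximal sampler for $\pi_y^1$ with step size $\tau/(1-\tau)$. Couple it with a stationary copy $(Z_k)$. By~\eqref{eq:as},
\[
\norm{z_{k+1}-Z_{k+1}}^2\le(1-\tau)\,\norm{z_k-Z_k}^2+8D\tau,
\]
and therefore
\begin{equation}\label{eq:innerbound}
\norm{z_k-Z_k}^2\le e^{-k\tau}\,\norm{Z_0}^2+8D.
\end{equation}
Let $\mathsf Q(y,\cdot)$ be the law of the point that equals $z_M$ if $\norm{Z_0}^2\le e^{M\tau}$ and equals $Z_M$ otherwise. This kernel satisfies the hypothesis of Proposition~\ref{prop:winf}.

Comparing $y$ with a query of law $\pi*\gamma$ through~\eqref{eq:as} gives $\E\norm{Z_0}^2\lesssim\norm y^2+d+\Delta$. So $\mathsf Q(y,\cdot)$ and $\law(z_M)$ differ by $O(e^{-M\tau}(\norm y^2+d+\Delta))$ in total variation. When the rounds use $\mathsf Q$, each query is a combination of $O(n^2)$ earlier draws with coefficients in $[-1,1]$. Induction over the $O(n^5)$ draws gives the crude bound $\E\norm y^2\le e^{O(n^6)}(d+\Delta)$. Thus a choice
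\[
M=O\Bigl(\frac{n^6+\log(\Delta/\varepsilon)}\tau\Bigr)
\]
makes stage one agree with the rounds that use $\mathsf Q$, except with probability $\varepsilon$.

The output of stage one is now within total variation $2\varepsilon$ of the law $\mu$ in Proposition~\ref{prop:winf}. Lemma~\ref{lem:renyi} gives $\Ren(\mu P_\tau^{\lceil1/\tau\rceil}\,\|\,\pi)=\widetilde O(\Delta)$. By Theorem~\ref{thm:ccsw}, a further $\widetilde O(\CLO\Delta^{2/\alpha-1}/\tau)$ steps reduce this divergence to $\varepsilon^2$. By Pinsker's inequality, the total error is at most $3\varepsilon$. Finally, replace $\varepsilon$ by $\varepsilon/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grad}]
Take the largest $\ell$ allowed by Theorem~\ref{thm:main}, so that $\Delta=\widetilde O(\Delta_G)$. Take $\tau=1/(2L)$. This is admissible because $L\CPI\ge1$ by the Cram\'er--Rao inequality. The algorithm makes $T=\widetilde O(\kappa\Delta_G^{2/\alpha-1})$ calls, and each $\pi_y^\tau$ has a potential $U$ with $LI\preceq\nabla^2U\preceq3LI$.

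With exact calls, all query points have norm at most $\exp(\widetilde O(1))$, except with probability $O(\varepsilon)$. In stage one, this follows from~\eqref{eq:innerbound}, the moment bounds above, and a union bound. In stage two we may start from $\mu$. For the first $\lceil1/\tau\rceil$ steps, \eqref{eq:as} keeps the chain within $\widetilde O(\sqrt\Delta)$ of a stationary one. After that, each iterate lies in a set $S$ with probability at most $e^{\widetilde O(\Delta)}\pi(S)^{1/2}$, by the Cauchy--Schwarz inequality. This suffices because $\pi$ has exponential tails.

Since $\E_\pi\nabla V=0$, we have $\norm{\nabla U(y)}=\norm{\nabla V(y)}\le L\,\E_\pi\norm{y-x}$. So $\widetilde O(1)$ steps of gradient descent from such a point $y$ reach $\norm{\nabla U}^2\le L$. If they do not, we abort. We then apply Theorem~\ref{thm:guo} with $\delta=\varepsilon/(4T)$. Coupling the calls one at a time bounds the total error by $O(\varepsilon)$. Adjusting $\varepsilon$ and $\nu$ gives the claim.
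\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

\subsubsection{The construction}

Let $c_1$ be a small universal constant and $K_1$ a large one. Set
\[
\theta=2-2/\alpha,\qquad B=c_1G^2,\qquad m=\lceil B^\theta+K_1\log B\rceil,\qquad k=\lfloor B/m\rfloor,\qquad A=\sqrt m.
\]
Then $k^\theta\le m^{1-\theta}$ and $d\ge1000\,km$. We will show $Q\ge k$, which proves the theorem. We may assume $k\ge1$.

Fix three smooth non-negative functions on $[0,\infty)$.
\begin{itemize}
\item The function $\psi$ is non-decreasing. It equals $0$ on $[0,5]$ and $1$ on $[6,\infty)$.
\item The function $\varphi$ vanishes near $0$ and has $0\le\varphi'\le10$. Also, $\varphi'=10$ on $[1/20,13]$ and $\varphi'=0$ on $[14,\infty)$.
\item The function $\chi$ is non-increasing. It equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$.
\end{itemize}
Let $E_1,\dots,E_k$ be orthogonal $m$-dimensional subspaces of $\R^d$, and let $r_i$ be the norm of the projection of $x$ on $E_i$. With the convention $\psi(r_0/A)=1$, define
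\[
F(x)=m\sum_{i=1}^k\psi\Bigl(\frac{r_{i-1}}A\Bigr)\,\varphi\Bigl(\frac{r_i}A\Bigr),\qquad V(x)=\frac{\norm x^2}2-\chi\Bigl(\frac{\norm x}{\sqrt d}\Bigr)\,F(x).
\]
We have $0\le F\lesssim km$ and $\norm{\nabla F}^2\lesssim km$. The Hessian of $F$ is block tridiagonal with bounded blocks. Hence $V$ is smooth and even, its Hessian is $O(1)$, and $\phi=V-\norm\cdot^2/2$ satisfies
\begin{equation}\label{eq:phibound}
|\phi|+\norm{\nabla\phi}^2\lesssim km.
\end{equation}
For small $c_1$ this gives $\norm{\nabla\phi}\le G$.

Let $r_*\in[10A,10.1A]$ solve $r-(m-1)/r=10A$, and define the $1$-Lipschitz function
\[
h(x)=\max\Bigl\{\max_{i\le k}|r_i-r_*|,\ \norm x-\tfrac32\sqrt d\Bigr\}.
\]

\subsubsection{Verifying the functional inequality}

Here $\norm\cdot_p$ denotes the norm of $L^p(\pi)$, and $\ent_\pi(g^2)=\E_\pi[g^2\log(g^2/\norm g_2^2)]$.

\begin{lemma}\label{lem:off}
For all bounded Lipschitz $f$, we have $\int_{\{h>A\}}f^2\dd\pi\le\frac{24}m\,(\Dir(f)+\norm f_2^2)$. In particular, $\pi\{h>A\}\le1/10$.
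\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:hardy} to $k+1$ radial variables. First condition on $x/\norm x$. The potential $U$ of $\rho=\norm x$ satisfies $U'\ge\rho-d/\rho-G\ge\rho-\frac32\sqrt d$ for $\rho\ge\frac32\sqrt d$. So the lemma applies with $I=[0,\frac32\sqrt d]$.

Next, let $S_i$ be the event that $\psi(r_{i-1}/A)=1$ and that the projection of $x$ on $E_i^\perp$ has norm at most $\frac32\sqrt d+A$. Condition on this projection and on the direction of $x$ in $E_i$. On $S_i$, the cutoff $\chi$ equals $1$ whenever $r=r_i\le14A$. In that range the potential of $r$ has derivative
\[
U'(r)=r-\frac{m-1}r-A\varphi'(r/A)-A\psi'(r/A)\,\varphi(r_{i+1}/A),
\]
where the last term is absent for $i=k$. That term is non-positive, and it vanishes for $r\ge6A$. The function $r-(m-1)/r-10A$ has slope at least $1$ and vanishes at $r_*$. Also, $(m-1)/r\ge11A$ for $r\le A/20$. It follows that $U'\le r-r_*$ on $(0,r_*]$ and $U'\ge r-r_*$ on $[r_*,14A]$. For $r\ge14A$, the function $F$ is constant in $r$ and $\chi$ is non-increasing, so again $U'\ge r-r_*$. Thus the lemma applies with $I=\{r_*\}$.

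If $h>A$, then either $\norm x>\frac32\sqrt d+A$, or $S_i$ holds for the first index $i$ with $|r_i-r_*|>A$. Summing the $k+1$ inequalities gives
\[
\frac m{12}\int_{\{h>A\}}f^2\dd\pi\le2\,\Dir(f)+(k+1)\,me^{-m/8}\,\norm f_2^2.
\]
The last coefficient is at most $1$ when $K_1$ is large. For the second claim, take $f=1$.
\end{proof}

Let $\pi_*$ be the probability measure on $\{\max_i|r_i-r_*|\le2A\}$ with density proportional to $\exp(-\norm x^2/2+10A\sum_ir_i)$. It is the product of a standard Gaussian and $k$ radial measures. Each radial measure is the law of $r\omega/A$. Here $r\le13A$ is $1$-strongly log-concave, and $\omega$ is independent and uniform on the sphere of radius $\sqrt m$ in $\R^m$. By tensorization and Lipschitz mapping~\cite{BGL14}, $\pi_*$ satisfies log-Sobolev and Poincar\'e inequalities with universal constants. On $\{h\le2A\}$ we have $\pi=c_*\pi_*$ for a constant $c_*$, and Lemma~\ref{lem:off} gives $c_*\ge9/10$.

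Let $\vartheta$ be the angle that grows linearly in $h$ from zero at $h=A$ to a right angle at $h=2A$, and is constant outside this range. Given $g$, write $g_1=g\cos\vartheta$ and $g_2=g\sin\vartheta$. Then $g^2=g_1^2+g_2^2$, and $g_1$ is supported in $\{h\le2A\}$. Moreover,
\begin{equation}\label{eq:split}
\Dir(g_1)+\Dir(g_2)\le\Dir(g)+\frac3m\,\norm g_2^2,\qquad\norm{g_2}_2^2\le\frac{24}m\,\bigl(\Dir(g)+\norm g_2^2\bigr).
\end{equation}

\textbf{The Poincar\'e inequality.} Subtract a constant from $f$ to obtain $g$ with $\E_\pi g_1=0$. The Poincar\'e inequality for $\pi_*$ gives $\norm{g_1}_2^2\lesssim\Dir(g_1)$. By~\eqref{eq:split}, $\norm g_2^2\lesssim\Dir(f)+\norm g_2^2/m$. Since $m$ is large, $\var_\pi(f)\lesssim\Dir(f)$.

\textbf{The Lata\l{}a--Oleszkiewicz inequality.} Now take $g=f-\E_\pi f$, so that $\norm g_2^2\lesssim\Dir(f)$. We use three facts, valid for $p\in(1,2)$:
\begin{gather*}
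\var_p(f)\le\var_p(g)+(2-p)\norm g_2^2,\qquad\var_p(g)\le\var_p(g_1)+\var_p(g_2),\\
\var_p(g_i)\le\min\bigl\{\norm{g_i}_2^2,\ (2-p)\ent_\pi(g_i^2)\bigr\}.
\end{gather*}
The first follows from $\norm f_p^2\ge(\E_\pi f)^2+(p-1)\norm g_p^2$; see~\cite{BR03}. The second is the reverse Minkowski inequality in $L^{p/2}$. The third follows from Jensen's inequality.

The log-Sobolev inequality for $\pi_*$ and the bound $c_*\ge9/10$ give
\[
\ent_\pi(g_1^2)\lesssim\Dir(g_1)+\norm{g_1}_2^2\lesssim\Dir(f).
\]
For $g_2$, \eqref{eq:split} gives $\norm{g_2}_2^2\lesssim\Dir(f)/m$. Apply the Gaussian log-Sobolev inequality to $g_2\sqrt{\mathrm d\pi/\mathrm d\gamma}$ and use~\eqref{eq:phibound}. This gives
\[
\ent_\pi(g_2^2)\lesssim\Dir(g_2)+km\,\norm{g_2}_2^2\lesssim k\,\Dir(f).
\]
Altogether,
\[
\var_p(f)\lesssim\bigl(2-p+\min\{1/m,\ (2-p)k\}\bigr)\,\Dir(f).
\]
The minimum is at most $(2-p)^\theta k^\theta m^{\theta-1}\le(2-p)^\theta$, and also $2-p\le(2-p)^\theta$. So~\eqref{eq:loi} holds with a universal constant.

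\subsubsection{Each query reveals at most one subspace}

Choose $(E_1,\dots,E_k)$ uniformly at random, and suppose $Q<k$. Let $V^{(q)}$ be the potential obtained by keeping only the first $q$ terms of $F$. It depends only on $E_1,\dots,E_q$. Simulate the algorithm by answering its $q$-th query $x_q$ with $V^{(q)}$, and call its output $x_{Q+1}$.

The point $x_q$ depends only on the random seed and on $E_1,\dots,E_{q-1}$. Given these, each $E_i$ with $i\ge q$ is uniform in a space of dimension at least $0.99\,d$. Suppose $\norm{x_q}\le3\sqrt d$. By concentration on the sphere, $r_i(x_q)<5A$ except with probability $e^{-cm}$, for a universal $c>0$. A union bound makes this true for all such $q$ and all $i\ge q$, except with probability $k^2e^{-cm}\le1/10$.

On this event, $V=V^{(q)}$ near $x_q$ for every $q$. This includes the case $\norm{x_q}>3\sqrt d$, where both potentials equal $\norm\cdot^2/2$. So the simulation agrees with the true execution. The output has $r_k<5A$ or norm greater than $3\sqrt d$, and in both cases $h>A$. Hence, for some choice of the subspaces, the output lies in $\{h>A\}$ with probability at least $9/10$. By Lemma~\ref{lem:off}, its total variation error is at least $4/5$. This contradiction proves $Q\ge k$. \qed

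\section{Conclusion}\label{sec:conclusion}

For Lipschitz perturbations of convex potentials with a known barycenter, the burn-in factor under an LOI of order $\alpha\in[1,2)$ is at most $(1+G^2\CPI)^{2/\alpha-1}$, up to logarithms. The exponent cannot be improved. Several questions remain.
\begin{itemize}
\item Our guarantees are in total variation, whereas those of~\cite{CELSZ21} are in R\'enyi divergence. A R\'enyi version would have to control the events that we discard.
\item The lower bound is for bounded $L\CLO$ and $\beta=0$. We do not claim that the dependence on these two parameters is optimal.
\item The powers of the logarithms are large. In particular, it would be interesting to know whether Theorem~\ref{thm:main} holds when $\ell\CPI$ is a small universal constant.
\end{itemize}

\appendix

\section{Additional technical lemmas}

\begin{lemma}\label{lem:weights}
For $n\ge2$ there is a smooth path $a:[0,1/(4n)]\to(-1,1)^n$ such that $|\dot a_i|\le8$, $\sum_ia_i(t)=t$, and $\sum_ia_i(t)^2=n/2$, and such that $\sum_ia_i(t)^k$ is constant for $2\le k\le n$. The weights in~\eqref{eq:weights} are $b=a(0)$ and $a=a(1/(4n))$.
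\end{lemma}

\begin{proof}
Equip the polynomials of degree at most $n$ with the supremum norm on $[-1,1]$. Let $\mathsf Sf(x)=(f(x)-f(0))/x$. Bernstein's inequality for $f(\sin\theta)$ gives $|f(x)-f(0)|\le n\norm f\arcsin|x|$, so $\norm{\mathsf S}\le1.6\,n$. Let $T_n$ be the Chebyshev polynomial, and set $q_t=e^{-t\mathsf S}T_n$. Then $\norm{q_t-T_n}\le e^{0.4}-1<1/2$. So $q_t$ alternates in sign at the $n+1$ extrema of $T_n$. It therefore has $n$ simple roots $a_i(t)\in(-1,1)$.

At a root $\cos\theta$ we have $|\cos n\theta|\le1/2$. Bernstein's inequality for $q_t-T_n$ then gives
\[
|q_t'(\cos\theta)|\ge|\partial_\theta\,q_t(\cos\theta)|\ge\frac{\sqrt3\,n}2-\frac n2\ge\frac n3.
\]
Also $|\partial_tq_t|=|\mathsf Sq_t|\le2.4\,n$. Hence $|\dot a_i|\le8$.

On the reversed polynomial $z^nf(1/z)$, the operator $\mathsf S$ acts as multiplication by $z$ modulo $z^{n+1}$. Therefore
\[
\prod_i\bigl(1-a_i(t)z\bigr)\equiv e^{-tz}\prod_i\bigl(1-a_i(0)z\bigr)\pmod{z^{n+1}}.
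\]
Taking logarithms shows that the first power sum increases by $t$, while those of orders $2,\dots,n$ do not change. Finally, the roots of $T_n$ have sum $0$ and sum of squares $n/2$.
\end{proof}

The last lemma is an instance of the Lyapunov method of~\cite{BBCG08}.

\begin{lemma}\label{lem:hardy}
Let $e^{-U}$ be a probability density on $(0,\infty)$ that vanishes at $0$, with $U\in C^1$. Let $I$ be a compact interval and $t=\dist(\cdot,I)$. Assume that $U't'\ge t$ outside $I$. Then, for $A\ge4$ and bounded Lipschitz $f$,
\[
\frac{A^2}{12}\int_{\{t\ge A\}}f^2e^{-U}\le\int(f')^2e^{-U}+A^2e^{-A^2/8}\int f^2e^{-U}.
\]
\end{lemma}

\begin{proof}
Let $s=A/4$, $W=\cosh(sA)+\cosh(st)$, and $H=(U'W'-W'')/W$. Integration by parts gives
\[
\int Hf^2e^{-U}=\int W'\,(f^2/W)'\,e^{-U}\le\int(f')^2e^{-U}.
\]
We have $H=0$ in the interior of $I$. Outside $I$,
\[
H\ge s\,\frac{t\sinh(st)-s\cosh(st)}{\cosh(sA)+\cosh(st)}.
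\]
For $t\le A/2$, the right side is at least $-A^2e^{-A^2/8}$. For $t\ge A/2$, we have $\tanh(st)\ge0.96$, so it is non-negative. For $t\ge A$, it is at least $s\,(0.96A-s)/2\ge A^2/12$.
\end{proof}

\end{document}
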